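# Smoothness of Regression Models with Total Variation Penalties of Several Orders

Claude

*Autonomous unpublished manuscript*

## Intro

The notes *Proofs for Smoothness of Non-Parametric Regression Models* (2016) ask when a penalized fit satisfies

$$\|\hat g(\cdot|\tilde\lambda)-\hat g(\cdot|\lambda)\|_D\le C\|\tilde\lambda-\lambda\|_2. \tag{L}$$

They meet two obstacles. With several penalties on one function, they obtain only the Hölder exponent $1/2$. They also leave aside the total variation penalties $\int|g^{(r)}|$.

Here both obstacles are present at once. **If one function is penalized by total variations of several orders, does (L) hold with a constant independent of the sample size?** On well-spread designs it does for any two orders, the higher being at least two. On an equally spaced grid it can fail for three.

These estimators are known as mixed trend filtering (Tibshirani, *Ann. Statist.* 2014; Ramdas and Tibshirani, arXiv:1406.2082). They are known in imaging as TV–TV² regularization (Papafitsoros and Schönlieb, *J. Math. Imaging Vision* 2014). The closest stability results are the following.

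- On a grid, the fit for orders $\{0,1\}$ is a soft-thresholded fused lasso (Friedman, Höfling, Hastie and Tibshirani, *Ann. Appl. Stat.* 2007).
- Feng and Simon (arXiv:1903.12297) prove Lipschitz bounds for additive models, with local optimality conditions in the nonsmooth case.
- Smulansky, Hoheisel and Nghia (arXiv:2606.00526) and Yang, Yao and Zhang (arXiv:2610.17105) prove local Lipschitz stability of regularized problems in a fixed dimension.

For general mixtures of orders, I know of no earlier bound that is uniform in the sample size and has exponent above $1/2$.

The proofs use the description of spline fits by a dual function that touches $\pm1$ at the knots (Mammen and van de Geer, *Ann. Statist.* 1997; Steidl, Didas and Neumann, *Int. J. Comput. Vis.* 2006). They also use smooth interpolation of signs, as in Ortelli and van de Geer (*Ann. Statist.* 2021).

### Document Outline

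Let $T\subseteq D$ be sets of observations with covariates in $[0,1]$. Put $n=n_D$, and let $\mu$ be the empirical measure of the covariates in $D$. Let $R$ be a finite set of nonnegative integers with largest element $m\ge2$. For $\lambda\in\Lambda=[\lambda_{min},\lambda_{max}]^R$, where $\lambda_{min}>0$, we study

$$\hat g(\cdot|\lambda)\in\arg\min_{g\in\mathcal G}\ \frac12\|y-g\|_T^2+\sum_{r\in R}\lambda_r\Big(P_r(g)+\frac w2\|g\|_D^2\Big),\qquad P_r(g)=\int|g^{(r)}|.$$

Here $w\ge0$, and $w>0$ if $T\ne D$. The problem has two forms.

- **Integral form.** $\mathcal G$ consists of the functions whose $m$-th derivative is a finite measure on $(0,1)$.
- **Grid form.** The covariates are $1/n,\dots,1$ with $n>m$, and $\mathcal G=\mathbb R^n$. The symbol $g^{(r)}$ means $n^r$ times the $r$-th forward difference, and $\int$ means $n^{-1}\sum$.

We prove three results.

1. Two orders always give (L). This holds in grid form, and in integral form on well-spread designs.
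2. In grid form, every $R$ gives a uniform exponent larger than $1/2$. The exponent is $1$ if $R$ contains at most one positive order below $m-1$. This covers $R=\{0,1,2,3\}$.
3. In grid form with $T=D$, no uniform bound (L) holds for $R=\{1,3,6\}$, or for any $R$ with seven or more positive orders. If the positive orders differ pairwise by at least three, (L) holds uniformly exactly when there are at most two of them.

Section 4 shows that the design condition and the extra term in the constant of result 1 cannot be dropped. I do not settle the integral form with three or more orders, or certain grid cases such as $\{1,3,5\}$.

## 1 Two total variation penalties

Define

$$B=\Big(\frac{n_D}{n_T}+w|R|\lambda_{max}\Big)^{1/2}\|y\|_T,\qquad \gamma=1[T=D]+w|R|\lambda_{min},$$

$$\kappa(\lambda)=\sum_{r\in R,\ r<m}\lambda_m\Big(\frac{\lambda_r}{\lambda_m}\Big)^{m/(m-r)}.$$

Subgradients are taken with respect to $\langle\cdot,\cdot\rangle_D$.

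The grid form needs no further assumption. In integral form, suppose that for some $K\ge1$ and $\theta\in(0,1]$, every interval $I\subseteq[0,1]$ of length at least $\theta$ satisfies $|I|/K\le\mu(I)\le K|I|$. Suppose also that the parameters under consideration satisfy

$$B\theta^{m-1/2}+\sum_{r<m}\lambda_r\theta^{m-r}\le c\lambda_m. \tag{1}$$

In this section, $c$ and $C$ are positive constants depending only on $m$ and $K$.

**Theorem 1.**

(a) For any $R$, there is $\xi\in\partial P_m(\hat g(\cdot|\lambda))$ with $\lambda_m\|\xi\|_D\le C(B+\kappa(\lambda))$.

(b) If $R=\{a,m\}$, then

$$\|\hat g(\cdot|\tilde\lambda)-\hat g(\cdot|\lambda)\|_D\le\frac C\gamma\big(B+\kappa(\lambda)+\kappa(\tilde\lambda)\big)\,\epsilon,\qquad \epsilon=\max_r\frac{|\tilde\lambda_r-\lambda_r|}{\min(\lambda_r,\tilde\lambda_r)}.$$

For independent covariates whose density is bounded above and below, one may take $\theta\asymp\log n/n$ with high probability. If $B$ is bounded, (1) then holds for large $n$, both for fixed $\Lambda$ and at the usual scale $\lambda_r\asymp n^{-2r/(2r+1)}$. In both cases $\kappa$ stays bounded.

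### Proof

Write $g=\hat g(\cdot|\lambda)$, $\omega=w\sum_r\lambda_r$ and $F_\lambda=\sum_r\lambda_rP_r$. Define $\rho\in L^2(\mu)$ by

$$\langle\rho,f\rangle_D=\langle y-g,f\rangle_T-\omega\langle g,f\rangle_D.$$

Optimality says that $\rho\in\partial F_\lambda(g)$. Comparison with the zero function gives

$$\|y-g\|_T^2+\omega\|g\|_D^2+2F_\lambda(g)\le\|y\|_T^2.$$

Hence $\|\rho\|_D\le B$ and $\omega\|g\|_D\le B$.

A tilde marks the corresponding objects for $\tilde\lambda$, and $h=\tilde g-g$. Subtracting the definitions of $\rho$ and $\tilde\rho$ gives

$$\gamma\|h\|_D^2\le\langle\rho-\tilde\rho,h\rangle_D+\epsilon B\|h\|_D. \tag{2}$$

**1. Construct the dual function**

By Hahn–Banach, $\langle\rho,f\rangle_D=\sum_r\lambda_r\ell_r(f)$ for linear functionals with $|\ell_r|\le P_r$ and $\ell_r(g)=P_r(g)$. For $r<m$ we can write $\ell_r(f)=\int u_rf^{(r)}$ with $|u_r|\le1$.

In the integral and grid forms respectively, put

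$$\phi_t(x)=\frac{(x-t)_+^{m-1}}{(m-1)!}\quad(t\in\mathbb R),\qquad \phi_t(x)=n^{1-m}\binom{n(x-t)-1}{m-1}1[x>t]\quad(t\in n^{-1}\mathbb Z).$$

In both forms, $\phi_t^{(m)}$ is a unit mass at $t$. For $r<m$, the function $\phi_t^{(r)}(x)$ vanishes when $x\le t$. When $x>t$, it is a polynomial in $t$ of degree less than $m$, with value in $[0,(x-t)^{m-1-r}]$.

Let $v(t)=\ell_m(\phi_t)$. Then $|v|\le1$ and

$$\lambda_mv(t)=\int\rho\,\phi_t\,d\mu-\sum_{r<m}\lambda_r\int u_r\phi_t^{(r)}. \tag{3}$$

The function $v$ vanishes on the exterior set $E$. This set is $\mathbb R\setminus(0,1)$ in integral form, and $\{t\le0\}\cup\{t>1-m/n\}$ in grid form. In integral form, (3) also shows that $v$ is continuous.

Taylor's formula and Fubini's theorem give $\ell_m(f)=\int vf^{(m)}$. Therefore $v$ equals the sign of $g^{(m)}$ wherever $g^{(m)}$ has mass.

**2. A rapid change in $v$ requires a large residual**

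Suppose that $|v(\alpha+s)-v(\alpha)|\ge1$ with $s>0$. Let $I=[\alpha,\alpha+Ns]$, where $N$ is a large multiple of $m$ depending only on $m$.

For $t\in I$, split the integrals in (3) at $\alpha+Ns$. The parts to the right add up to $\lambda_m\pi(t)$, where $\pi$ is a polynomial of degree less than $m$. The remaining parts are bounded by

$$A=(Ns)^{m-1}\int_I|\rho|\,d\mu+\sum_{r<m}\lambda_r(Ns)^{m-r}.$$

Suppose that $A\le\lambda_m/4$. Then $|\pi(\alpha+js)|\le5/4$ for $j=0,\dots,N$, and $|\pi(\alpha+s)-\pi(\alpha)|\ge1/2$. Lagrange interpolation at $m$ of these points, spaced $Ns/m$ apart, gives $|\pi'|\le C_m/(Ns)$ on $I$. This is a contradiction once $N>2C_m$. Thus

$$\lambda_m\le C\Big(s^{m-1}\int_I|\rho|\,d\mu+\sum_{r<m}\lambda_rs^{m-r}\Big). \tag{4}$$

Considering whichever term on the right is largest, we obtain

$$\lambda_ms^{-m}\le C\Big(s^{-1}\int_I|\rho|\,d\mu+\kappa(\lambda)\Big). \tag{5}$$

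In integral form, $s\ge(2m+1)\theta$. Otherwise $\int_I|\rho|\,d\mu\le CB\theta^{1/2}$, and (4) contradicts (1) for small $c$. In grid form, $s\ge1/n$. So $\mu(I)\le Cs$ in both forms.

**3. Replace $v$ by a smoother function**

Let $Z=E\cup\{|v|=1\}$. Call $(\alpha,\beta)$ a *transition* if its endpoints lie in $Z$, its interior misses $Z$, and $v(\alpha)\ne v(\beta)$. Step 2 applies to each transition with $s=\beta-\alpha$, so there are finitely many.

For each transition we construct a function $S_{\alpha\beta}$ that increases from $0$ to $1$ on $[\alpha,\beta]$ and is constant on either side. Its $m$-th derivative will have density at most $Cs^{-m}$ in absolute value with respect to $\mu$.

In grid form, rescale a fixed smooth step. Its $m$-th backward difference is supported in $[\alpha,\beta+m/n]\subseteq I$.

In integral form, divide $(\alpha,\beta)$ into $2m+1$ equal pieces, and let $I_1,\dots,I_m$ be the even-numbered ones. Each has $\mu$-mass at least $s/C$. For $x_j\in I_j$, take the primitive of the B-spline with knots $x_1,\dots,x_m$ and integral one. Its $m$-th derivative is

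$$(-1)^{m-1}(m-1)!\sum_j\frac{\delta_{x_j}}{\prod_{k\ne j}(x_j-x_k)}.$$

The atoms have size at most $Cs^{1-m}$. Averaging over independent $x_j\sim\mu(\cdot\mid I_j)$ gives the required $S_{\alpha\beta}$.

Now set

$$v^*=\sum_{\text{transitions}}\big(v(\beta)-v(\alpha)\big)S_{\alpha\beta}.$$

Then $|v^*|\le1$ and $v^*=v$ on $Z$. The functional $f\mapsto\int v^*f^{(m)}$ is therefore at most $P_m(f)$, with equality at $g$. Integration or summation by parts writes it as $\langle\xi,f\rangle_D$, so $\xi\in\partial P_m(g)$.

**4. Bound the subgradient**

At most $m+2$ transitions contribute to $\xi(x)$, and for each of them $x\in I$. By (5) and $\mu(I)\le Cs$,

$$\lambda_m|\xi(x)|\le C\big(\mathcal M\rho(x)+\kappa(\lambda)\big),\qquad \mathcal M\rho(x)=\sup_{I\ni x}\frac1{\mu(I)}\int_I|\rho|\,d\mu.$$

For any measure on the line, the uncentered maximal operator $\mathcal M$ is bounded on $L^2(\mu)$ by an absolute constant (Grafakos and Kinnunen, *Proc. Roy. Soc. Edinburgh A* 1998). This proves (a).

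**5. Compare the two fits**

Let $R=\{a,m\}$. After exchanging the two parameters if necessary, $\tilde\lambda=\tau\lambda+te_m$ with $\tau>0$ and $t\ge0$. Moreover $|\tau-1|\le\epsilon$ and $t\le2\epsilon\lambda_m$.

By (a), $\tau\rho+t\xi\in\partial F_{\tilde\lambda}(g)$. Monotonicity of the subdifferential gives

$$\langle\rho-\tilde\rho,h\rangle_D\le\langle(1-\tau)\rho-t\xi,h\rangle_D\le C\epsilon\big(B+\kappa(\lambda)\big)\|h\|_D.$$

Substituting this in (2) proves (b). ∎

## 2 Any number of penalties on a grid

We now work in grid form, with constants that may depend on $R,\Lambda,w$ and an upper bound on $B$, but not on $n$. Let $r_*$ be the second largest element of $R'=R\setminus\{m-1,m\}$. Put $r_*=0$ if $R'$ has fewer than two elements.

**Theorem 2.** For all $\lambda,\tilde\lambda\in\Lambda$,

$$\|\hat g(\cdot|\tilde\lambda)-\hat g(\cdot|\lambda)\|_D\le C\|\tilde\lambda-\lambda\|_2^{\,m/(m+r_*)}.$$

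### Proof

Put $\delta=\|\tilde\lambda-\lambda\|_2$ and $\Delta_r=P_r(\tilde g)-P_r(g)$. The subgradient inequalities give

$$\langle\rho,h\rangle_D\le\sum_r\lambda_r\Delta_r,\qquad \sum_r\tilde\lambda_r\Delta_r\le\langle\tilde\rho,h\rangle_D. \tag{6}$$

Together with (2), they imply

$$\|h\|_D^2\le C\delta\big(\|h\|_D+\max_r|\Delta_r|\big). \tag{7}$$

Comparison with the zero function bounds $\|h\|_D$ and all $P_r(h)$ by $C$. So (7) already gives the exponent $1/2$.

Since $|\Delta_r|\le(2n)^r\|h\|_D$, we may assume that $n$ is large. Write $\nabla u(x)=n(u(x)-u(x-1/n))$. With the dual functions extended by zero,

$$\rho=\sum_{r<m}\lambda_r(-\nabla)^ru_r+\lambda_m(-\nabla)^mv. \tag{8}$$

**1. Bound $\Delta_m$**

Theorem 1(a), applied at both fits, gives $|\Delta_m|\le C\|h\|_D$.

**2. Bound $\Delta_{m-1}$ when $m-1\in R$**

Let $Q=\lambda_{m-1}u_{m-1}-\lambda_m\nabla v$. Summing (8) from the left $m-2$ times gives $\|\nabla Q\|_D\le C$. Hence $|Q(x)-Q(x')|\le C|x-x'|^{1/2}$.

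Suppose that $g^{(m-1)}(x)<0<g^{(m-1)}(x')$ with $x<x'$, and that $g^{(m-1)}$ vanishes in between. Then $v(x)=v(x'-1/n)=1$, so $\nabla v(x)\ge0\ge\nabla v(x')$. It follows that

$$Q(x)\le-\lambda_{m-1},\qquad Q(x')\ge\lambda_{m-1},$$

and therefore $x'-x\ge c$. The opposite sign change is symmetric.

We can thus choose a smooth $u^*$ that equals the sign of $g^{(m-1)}$ wherever the latter is nonzero. It satisfies $|u^*|\le1$, and its derivatives up to order $m$ are bounded by $C$. Then $\Delta_{m-1}\ge\int u^*h^{(m-1)}$.

By (4), neither fit has a knot within some distance $c$ of the boundary. On these two strips $h$ is a polynomial of degree less than $m$, so $|h^{(m-1)}|\le C\|h\|_D$ there.

Multiply $u^*$ by a smooth cutoff that vanishes near the boundary and equals one outside the strips, and sum by parts. This gives $\Delta_{m-1}\ge-C\|h\|_D$. Exchanging the fits gives $|\Delta_{m-1}|\le C\|h\|_D$.

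**3. Bound the remaining differences**

If $b=\max R'$, the two inequalities in (6) bound $|\Delta_b|$ by $C(\|h\|_D+\sum_{r\ne b}|\Delta_r|)$. Consequently,

$$\max_r|\Delta_r|\le C\Big(\|h\|_D+\sum_{r\le r_*}P_r(h)\Big).$$

If $h\ne0$, apply the interpolation lemma in the Appendix with $s=\min(1,\|h\|_D^{1/m})$. The right side is then at most $C\|h\|_D^{1-r_*/m}$. Now (7) gives $\|h\|_D^{1+r_*/m}\le C\delta$. ∎

## 3 Orders for which the fit is not uniformly Lipschitz

Take the grid form with $T=D$, any $w\ge0$, and $\lambda_{min}<\lambda_{max}$. Suppose that one of the following holds.

(i) $R$ contains $a,b$ with $1\le a\le b-2$, $\ b\le m-3$, and $b+1\notin R$.

(ii) $R$ contains $a,b,d$ with $1\le a\le b-2$, $\ b\le d-2$, and $d\le m-2$.

**Theorem 3.** For every large $n$ there are a response with $\max_i|y_i|\le C$ and parameters $\lambda,\tilde\lambda\in\Lambda$ at distance $\delta=n^{-2m-6}$ such that

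$$\|\hat g(\cdot|\tilde\lambda)-\hat g(\cdot|\lambda)\|_D/\delta\to\infty.$$

In case (i), this ratio is at least $c\,n^{(a-1/2)/(b-a+1)}$. The constants depend only on $R,\Lambda,w$.

For $R=\{1,3,6\}$, the ratio grows at least as $n^{1/6}$. By Theorems 2 and 3, the best uniform Hölder exponent for this set lies between $6/7$ and $107/108$.

Any seven positive orders satisfy (ii). Any three or more positive orders with gaps of at least three satisfy (i). Together with Theorem 2, this gives result 3 of the outline.

### Proof

We place sign changes of several derivatives in a short interval, so that their contributions to the residual cancel. Changing one penalty parameter destroys the cancellation.

Label the grid by integers $i_0\le i\le i_1$, with $0$ in the middle. Put

$$\psi_k(i)=n^{-k}\binom{i+k}{k}1[i\ge0].$$

Then $\nabla\psi_k=\psi_{k-1}$ for $k\ge1$, and $\nabla\psi_0=n1_{\{0\}}$.

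Fix a small $s_0>0$. Set every $\lambda_r$ equal to the midpoint $\bar\lambda$ of $[\lambda_{min},\lambda_{max}]$, except for $\lambda_b=\beta_n\bar\lambda$. We will have $\beta_n\to1$, so $\lambda\in\Lambda$ for large $n$.

**1. Construct a nonnegative spline with an isolated contact**

We define $W$ so that $W=0$ on $i<0$, $W\ge0$ on $i\le s_0n$, and $W(t_*)=0$ at some $t_*>0$. Let $p=m-a$.

*Case (i).* Let $q=m-b-1$, and put

$$W(i)=2\lambda_a\psi_p(i)-\frac{2\lambda_b}n\psi_q(i-L),\qquad \beta_n=\min_{t\ge L}\frac{n\psi_p(t)}{\psi_q(t-L)}.$$

Let $t_*$ attain the minimum. Substituting $t=Ls$ shows that, as $L\to\infty$, we have $t_*\asymp L$ and

$$\beta_n=(1+o(1))\,A\,n(L/n)^{p-q},\qquad A=\frac{q!}{p!}\min_{s>1}\frac{s^p}{(s-1)^q}.$$

Choose $L=\lfloor n(An)^{-1/(p-q)}\rfloor$. Then $\beta_n\to1$ and

$$t_*/n\asymp n^{-1/(b-a+1)}. \tag{9}$$

*Case (ii).* Let $q=m-b$ and $k=m-d$, so that $p>q>k$. For small $\eta>0$ and $0\le\tau\le\eta$, define

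$$\Phi_\tau(x)=\frac{x^p/p!+(x-\eta-\tau)_+^k/k!}{(x-\eta)^q/q!},\qquad\eta<x\le s_0.$$

For $s_0$ small, $\Phi_\tau(x)\ge2$ whenever $x-\eta\ge2\tau$. In particular $\min\Phi_0\ge2$. On the other hand, $\Phi_\eta(2\eta)=O(\eta^{p-q})<1$.

By continuity, some $\tau$ has $\min\Phi_\tau=1$, and every minimizer is below $3\eta$. Put $L=\lfloor n\eta\rfloor$, $L'=\lfloor n(\eta+\tau)\rfloor$, and

$$W(i)=2\lambda_a\psi_p(i)-2\lambda_b\psi_q(i-L)+2\lambda_d\psi_k(i-L'),$$

$$\beta_n=\min_{L\le t\le s_0n}\frac{\psi_p(t)+\psi_k(t-L')}{\psi_q(t-L)}.$$

For fixed $\eta$, we have $\beta_n\to1$, and a minimizer satisfies $L\le t_*\le4\eta n$ for large $n$.

**2. Construct the fit**

For $r\in R$ with $r<m$, we prescribe $\sigma_r=(-1)^{m-r}\operatorname{sign}g^{(r)}$. In both cases take $\sigma_a=-1+2\psi_0$. In addition, take

- in case (i), $\sigma_b=1-2\cdot1_{\{L\}}$;
- in case (ii), $\sigma_b=1-2\psi_0(\cdot-L)$ and $\sigma_d=-1+2\psi_0(\cdot-L')$.

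All other $\sigma_r$ will be constant. With these choices, away from the boundary,

$$\nabla^mW=\sum_{r\in R,\ 1\le r<m}\lambda_r\nabla^r\sigma_r. \tag{10}$$

We realize the signs by a polynomial $g_0$ of degree $m-1$. Its differences are chosen in decreasing order, with one free constant at each stage.

- To give $g_0^{(r)}$ either constant sign, choose its constant large enough that $|g_0^{(r)}|\ge1$ on the grid.
- For a single sign change at $z$, first give $g_0^{(r+1)}$ the appropriate constant sign. Then impose $g_0^{(r)}(z-1)=-g_0^{(r)}(z)$. This gives $|g_0^{(r)}|\ge1/(2n)$.
- For $\sigma_b$ in case (i), give $(-1)^{m-b}g_0^{(b+1)}$ a single change from negative to positive at $L$. This is possible because $b+2\le m-1$ and $b+1\notin R$. Then impose $(-1)^{m-b}g_0^{(b)}(L)=-1/(4n^2)$. All its other values are at least $1/(4n^2)$.

The gaps between the orders make these requirements compatible, and all differences of $g_0$ are bounded by $C$.

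Let $\mathcal K=\{-m,\dots,-1,t_*\}$, and put

$$g=g_0+n^{-3}\sum_{t\in\mathcal K}\phi_t.$$

For large $n$, the prescribed signs are unchanged, and $|g^{(r)}|\ge cn^{-2}$ everywhere for $r\in R\setminus\{m\}$. Also $g^{(m)}=n^{-2}1_{\mathcal K}$.

**3. Construct the response**

For $r\in R\setminus\{m\}$, put $u_r=\operatorname{sign}g^{(r)}$. Extend $u_r$ and $\sigma_r$ by zero outside $[i_0,i_1-r]$. This creates jumps at the boundary, which we cancel using

$$W_-(i)=\sum_r\lambda_r\sigma_r(i_0)\,\psi_{m-r}(i-i_0),$$

$$W_+(i)=\sum_r(-1)^{m-r}\lambda_r\sigma_r(i_1-r)\,\psi_{m-r}(i_1-m-i).$$

Both sums run over $r\in R$ with $1\le r<m$. These functions satisfy (10) near the left and right boundary respectively.

Take a smooth $0\le\chi\le1$ that equals one on $[-s_0/2,s_0/2]$ and vanishes outside $[-s_0,s_0]$. Define $v$ by

$$\lambda_mv(i)=\chi\Big(\frac in\Big)\big(\lambda_m-W(i)\big)-\chi\Big(\frac{i-i_0}n\Big)W_-(i)-\chi\Big(\frac{i-i_1}n\Big)W_+(i).$$

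For small $s_0$ and $\eta\ll s_0$, we have $|v|\le1$. Also $v=1$ on $\mathcal K$, and $v=0$ outside $[i_0,i_1-m]$. Hence (8) defines some $\rho\in\partial F_\lambda(g)$.

This $\rho$ is bounded by $C$. By (10), the terms of positive order in (8) cancel wherever a cutoff is locally equal to one. Where a cutoff varies, the $\sigma_r$ are constant, and the corresponding $W$ or $W_\pm$ is a polynomial in $i/n$ with bounded coefficients. Elsewhere those terms vanish. A term of order zero is bounded in any case.

Thus $y=(1+\omega)g+\rho$ is bounded and $g=\hat g(\cdot|\lambda)$. In case (ii), the bound on $y$ does not depend on $\eta$.

**4. Perturb $\lambda_a$**

Let $\tilde\lambda=\lambda+\delta e_a$. By (7), $\|h\|_D\le C\delta^{1/2}$. For $r\le m$ it follows that

$$\max|h^{(r)}|\le(2n)^mn^{1/2}\|h\|_D\le Cn^{-5/2}.$$

All nonzero signs from Step 2 therefore persist. So $\tilde u_r=u_r$ for $r<m$, and $\tilde v=v=1$ on $\mathcal K$.

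Use the test function $f(i)=\psi_{m-1}(t_*-i)1[i\ge0]$. Its $m$-th difference is supported in $\mathcal K$, so (8) gives

$$|\langle\tilde\rho-\rho,f\rangle_D|=\delta\Big|\int u_af^{(a)}\Big|=2\delta\,\psi_{m-a}(t_*).$$

The last equality uses $\int f^{(a)}=0$, together with $f^{(a)}(i)=(-1)^a\psi_{m-1-a}(t_*-i)$ for $i\ge0$.

We also have $\|f\|_D\le C(t_*/n)^{m-1/2}$ and $\tilde\rho-\rho=-(1+\tilde\omega)h-w\delta g$. Cauchy–Schwarz now yields

$$\|h\|_D/\delta\ge c\,(t_*/n)^{1/2-a}-C.$$

In case (i), apply (9). In case (ii), let $\eta\to0$ sufficiently slowly as $n\to\infty$. ∎

## 4 Examples

Both examples have $T=D$ and $w=0$.

**On irregular designs, the exponent $1/2$ is attained**

Take the integral form with $R=\{1,2\}$ and odd $n\ge5$. Place $(n-1)/2$ observations at each of $0$ and $1/2$, and one observation at $1$.

Linear interpolation of the three fitted values $z_1,z_2,z_3$ minimizes both penalties. When these values are strictly increasing and strictly concave,

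$$P_1=z_3-z_1,\qquad P_2=2(2z_2-z_1-z_3).$$

Let the responses at the three locations be $-8n/(n-1)$, $\ 4+8n/(n-1)$, and $6$. Stationarity gives $z=(0,4,6)$ at $\lambda=(2,1)$. It gives $z=(2/(n-1),4,5)$ at $\tilde\lambda=(2+1/n,1)$. Hence

$$\|h\|_D\ge n^{-1/2}=\|\tilde\lambda-\lambda\|_2^{1/2}.$$

So Theorem 1 needs a condition on the design. Without one, the exponent $1/2$ cannot be improved for total variation penalties.

**The term $\kappa$ is needed**

Take the grid form with $R=\{a,a+4\}$, $\lambda_m=n^{-m}$ and $\lambda_a=4n^{-a}$. Then $\kappa=2^{m/2}$.

Let $e(1),\dots,e(n)$ repeat the pattern $1,1,-1,-1$, and put $g(i)=\zeta^ie(i)$ for a sufficiently small $\zeta>0$. Then $u_r=\operatorname{sign}g^{(r)}=(-1)^re$.

Since $\nabla^4e=-4n^4e$, the two terms in (8) cancel except at $O(1)$ boundary points. The response $y=g+\rho$ therefore has $\|y\|_T=O(n^{-1/2})$.

All signs are strict, so they persist under small perturbations of $\lambda$. Consequently

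$$\Big\|\lambda_a\frac{\partial\hat g}{\partial\lambda_a}\Big\|_D=\lambda_a\|\nabla^au_a\|_D\ge c.$$

The bound in Theorem 1(b) thus fails if the $\kappa$ terms are removed.

## 5 Appendix

**Lemma: Interpolation on a grid**

In grid form, for $0\le r<m$ and $0<s\le1$,

$$P_r(h)\le C_m\big(s^{-r}\|h\|_D+s^{m-r}P_m(h)\big).$$

This is a standard discrete Gagliardo–Nirenberg inequality.

### Proof

If $ns<4m$, use $P_r(h)\le(2n)^r\|h\|_D$.

Otherwise, cover the grid by blocks of $\lfloor ns\rfloor$ points with bounded overlap, so that any $m+1$ consecutive points lie in a common block. On a block $I$, Taylor's formula gives $h=\pi+e$. Here $\pi$ is a polynomial of degree less than $m$, and

$$|e^{(j)}|\le s^{m-1-j}V_I\quad(j<m),$$

where $V_I$ is the contribution of $I$ to $P_m(h)$.

Interpolate $\pi$ at one node from each of $m$ separated sub-blocks, and average over the choice of nodes. This gives $\max_I|\pi^{(r)}|\le C_ms^{-r-1}\int_I|\pi|$. Therefore

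$$\int_I|h^{(r)}|\le C_m\Big(s^{-r}\int_I|h|+s^{m-r}V_I\Big).$$

Summing over the blocks and using $\int|h|\le\|h\|_D$ completes the proof. ∎
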